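\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[linesnumbered,ruled,lined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\CGMMS}{\mathsf{CGMMS}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\A}{\mathcal{A}}

\title{Limits of Approximating the Centralized Group Maximin Share\\ under Envy-Freeness up to One Item}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an allocator who divides indivisible items among $n$ agents belonging to $k\ge2$ disjoint groups, where all valuations are additive. Her \emph{centralized group maximin share} (CGMMS) is the largest per-capita value, under her own valuation, that she can give to every group at once. Wang, Li, Wei, Chan, and Li showed that a binary allocator can attain it while keeping the agents \emph{envy-free up to one item} (EF1), and they proposed approximating it in general. We show that the answer is governed by the ratio $\rho$ of $n$ to the size of the smallest group.

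For any group sizes, the worst-case loss caused by EF1 is a factor between $\rho$ and $3\rho$, and the loss caused by EF2 is exactly $\rho$. Both upper bounds are achieved in polynomial time. Our main results show that little more is possible even when the benchmark is lowered to the best EF1 allocation. Approximating that benchmark within $\rho^{1-\varepsilon}$ is NP-hard on every efficiently constructible family of group sizes in which $\rho$ grows polynomially. This includes singleton groups, and two groups of sizes $1$ and $n-1$. When all groups have the same fixed size $w\ge2$, the best polynomial-time ratio is $\Theta(\rho)$ unless $\mathrm{P}=\mathrm{NP}$. This last bound holds even if there are only two item values and some allocation is exactly envy-free and attains the full CGMMS.
\end{abstract}

\section{Introduction}

Most work on the fair division of indivisible items judges an allocation by the preferences of those who receive the items. The standard requirement is envy-freeness up to one item (EF1), which can always be met and is easy to compute \citep{lipton,budish}. In many applications, however, the items are handed out by an institution that has its own measure of their worth and its own obligations.

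\medskip
\noindent\textbf{Centralized Group Fairness.}
\citet{wang} model such an institution as a centralized allocator who cares about fairness between predefined groups, such as the departments of a school. She evaluates a group by the value of its items per member. The best minimum she can reach is the centralized group maximin share (CGMMS). They prove that finding an EF1 allocation that attains CGMMS is strongly NP-hard in general, and that it takes polynomial time when the allocator values every item at $0$ or $1$. They leave the approximate optimization of this objective subject to EF1 as a direction for future work.

\medskip
\noindent\textbf{Our Study: Limits of Approximation.}
An approximation can be measured against CGMMS itself or against the best value among EF1 allocations. The first comparison measures the price of individual fairness. The second measures only the cost of efficient computation, so one might expect a much better ratio there. We show that for a wide range of group sizes the two answers almost coincide, and that for groups of any fixed size $w\ge2$ they coincide up to a constant.

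\begin{table}[tb]
\centering
\small
\begin{tabular}{llll}
\toprule
Quantity & Group sizes & Lower bound & Upper bound (poly time)\\
\midrule
Price of EF1 & Any & $\rho$ (Thm \ref{thm:price}) & $3\rho$ (Thm \ref{thm:price})\\
Price of EF$c$, $c\ge2$ & Any & $\rho$ (Thm \ref{thm:price}) & $\rho$ (Thm \ref{thm:price})\\
\midrule
Ratio to best EF1 value & Any scalable family & $\rho^{1-\varepsilon}$ (Thm \ref{thm:scalable}) & $3\rho$ (Thm \ref{thm:price})\\
Ratio to best EF1 value & All equal to a fixed $w\ge2$ & $\Omega(\rho)$ (Thm \ref{thm:fixed}) & $3\rho$ (Thm \ref{thm:price})\\
\bottomrule
\end{tabular}
\caption{Results for additive valuations and at least two groups. The last two lower bounds assume $\mathrm{P}\ne\mathrm{NP}$. Scalable families are introduced in Definition \ref{def:scalable}.}
\label{tab:results}
\end{table}

\subsection{Our Contribution}

We address the following question for additive valuations.
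\begin{quote}
\emph{How much of the allocator's objective survives the EF1 requirement, and how much of what survives can be found efficiently?}
\end{quote}
Let $\rho$ be the number of agents divided by the size of the smallest group. For $k$ groups of equal size, $\rho=k$. Table \ref{tab:results} lists our results.
\begin{itemize}
\item \textbf{The price of envy-freeness.} For any group sizes and any constant $c$, envy-freeness up to $c$ items (EF$c$) can cost a factor arbitrarily close to $\rho$. We give a polynomial-time algorithm that loses at most $3\rho$ with EF1 and at most $\rho$ with EF2.
\item \textbf{Almost tight hardness.} On any family of group sizes in which $\rho$ can efficiently be made polynomially large, it is NP-hard to approximate the best EF1 value within $\rho^{1-\varepsilon}$. The reduction uses a high power of a graph as its set of items, while its types of agents come only from the edges of the original graph. This is what brings the exponent close to $1$.
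\item \textbf{Tight hardness for small groups.} Suppose all groups have the same fixed size $w\ge2$. It is NP-hard to tell whether some exactly envy-free allocation attains CGMMS, or every EF$c$ allocation attains only an $O(1/\rho)$ fraction of it. All values in the reduction lie in $\{1,T\}$ with $T=cn$. Thus the exact algorithm of \citet{wang} for allocator values $\{0,1\}$ does not extend to two positive values, even with a ratio sublinear in $n$, unless $\mathrm{P}=\mathrm{NP}$.
\end{itemize}

Section \ref{sec:prelim} fixes the model and Section \ref{sec:price} bounds the price of envy-freeness. Sections \ref{sec:scalable} and \ref{sec:fixed} contain the two hardness results. Section \ref{sec:conclusion} states what remains open.

\subsection{Related Work}

\noindent\textbf{Fairness with a Second Valuation.}
The closest work is \citet{wang}, which gives neither an approximation guarantee nor a hardness factor for general allocators. When every group is a single agent, \citet{bu} and \citet{barman} obtain EF1 for both the agents and a common allocator valuation by dividing the items into blocks, an instance of the algorithm of \citet{biswas}. \citet[Theorem 6]{barman} also show that only a $1/n$ fraction of the allocator's maximin share can be guaranteed together with EF1. So the price of EF1 for singleton groups is known, and our example in Lemma \ref{lem:example} adapts theirs. Blocks alone give no positive guarantee for larger groups, because all the valuable items may end up in one group.

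\medskip
\noindent\textbf{Optimization Subject to Envy-Freeness.}
\citet[Theorem 5.5]{bu} prove hardness factors of $n^{1/2-\varepsilon}$ and $m^{1-\varepsilon}$, for $m$ items, for maximizing a \emph{sum} of agent-specific allocator values subject to EF$c$. That sum is constant in the present model. For the same sum, \citet{flammini} bound the price of EF1 by $O(n^2)$ and the price of EF2 by $n$. They treat the most valuable items separately from the blocks, and our algorithm follows this idea. \citet{celine} show that the price of EF1 is $\Theta(n)$ for the egalitarian welfare of the agents under their own valuations.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We use the model of \citet{wang}. There is a set $\mathcal{O}$ of $m$ items and a set of $n$ agents, partitioned into nonempty groups $G_1,\dots,G_k$ with $k\ge2$. Agent $i$ has a nonnegative additive valuation $v_i$, and the allocator has a nonnegative additive valuation $u$. We write
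\[
w_p=|G_p|,\qquad w=\min_p w_p,\qquad \rho=n/w,
\]
and call $(w_1,\dots,w_k)$ the \emph{profile}. An allocation $\A=(A_1,\dots,A_n)$ is a partition of $\mathcal{O}$. The total of group $p$ is $U_p=\sum_{i\in G_p}u(A_i)$, and its \emph{average} is $U_p/w_p$. The \emph{value} of the allocation is $\val(\A)=\min_p U_p/w_p$.

\subsection{Fairness and Approximation Notions}

\begin{definition}[Envy-Freeness up to $c$ Items]
An allocation is EF$c$ if for all agents $i,j$ there is a set $D\subseteq A_j$ with $|D|\le c$ and $v_i(A_i)\ge v_i(A_j\setminus D)$. It is envy-free (EF) if this holds with $c=0$.
\end{definition}

\begin{definition}[Centralized Group Equitability \citep{wang}]
An allocation is CGEQ if all groups have the same average. It is CGEQ1 if every group $q$ that holds an item holds an item $o$ with $(U_q-u(o))/w_q\le\val(\A)$.
\end{definition}

\begin{definition}[Centralized Group Maximin Share \citep{wang}]
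$\CGMMS$ is the maximum of $\val(\A)$ over all allocations.
\end{definition}

For an integer $c\ge1$, let $\OPT_c$ be the maximum of $\val(\A)$ over EF$c$ allocations. Then $\OPT_1\le\OPT_c\le\CGMMS$. The \emph{price of EF$c$} for a profile is the supremum of $\CGMMS/\OPT_c$ over the instances with that profile and $\CGMMS>0$.

\section{The Price of Envy-Freeness}\label{sec:price}

We begin with the comparison to $\CGMMS$. It supplies the guarantees that our hardness results will match.

\begin{theorem}\label{thm:price}
For every profile and every $c\ge1$, the price of EF$c$ is at least $\rho$. For every instance with additive valuations, Algorithm \ref{alg:btu} computes in polynomial time an EF1 allocation of value at least $\CGMMS/(3\rho)$, and an EF2 allocation of value at least $\CGMMS/\rho$.
\end{theorem}

Number the items so that $u_1\ge\dots\ge u_m$, where $u_j=u(o_j)$, and put $u_j=0$ for $j>m$. Define
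\[
\sigma=\frac1n\sum_{j\ge k}u_j,\qquad \lambda_j=u_j+u_{j+n}+u_{j+2n}+\cdots.
\]
In any allocation, some group receives none of the $k-1$ most valuable items, so its total is at most $n\sigma$. Hence
\begin{equation}\label{eq:share}
\CGMMS\le\rho\,\sigma.
\end{equation}
Since the values are sorted, the sequence $(\lambda_j)$ is nonincreasing and
\begin{equation}\label{eq:lambda}
n\lambda_j\ge\sum_{\ell\ge j}u_\ell\quad\text{for all }j\ge1.
\end{equation}
In particular, $\lambda_k\ge\sigma$. The algorithm combines two routines.

\medskip
\noindent\textbf{Blocks$(r)$.}
Cut the list $o_{r+1},\dots,o_m$ into consecutive blocks of $n$ items, padding the last block with items worthless to everyone. \citet{biswas} show that, for additive agents and any such blocks, an EF1 allocation giving each agent one item per block can be computed in polynomial time. Compute one and discard the padding. The result is an EF1 allocation of $o_{r+1},\dots,o_m$ in which
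\begin{equation}\label{eq:blocks}
\lambda_{r+n}\le u(A_i)\le\lambda_{r+1}\quad\text{for every agent }i.
\end{equation}

\medskip
\noindent\textbf{TopUp$(r,\A)$.}
Here $r\le\min\{n,m\}$, and $\A$ is a partial allocation that leaves $o_1,\dots,o_r$ unassigned. Initially all agents are \emph{unused}. Repeat the following step $r$ times. Among the groups with an unused agent, select one of smallest current average. One of its unused agents takes her favorite remaining item among $o_1,\dots,o_r$ and becomes \emph{used}.

\begin{algorithm}[tb]
\caption{Blocks-or-Top-Up}\label{alg:btu}
\KwIn{An instance with additive valuations, and $c\in\{1,2\}$}
\KwOut{An EF$c$ allocation of value at least $\tau$}
Set $\tau\gets\sigma/3$ if $c=1$, and $\tau\gets\sigma$ if $c=2$\;
\lIf{$\lambda_n\ge\tau$}{\Return Blocks$(0)$}
\eIf{$c=1$}{
  $r\gets|\{j:u_j\ge\tau\}|$\;
  $\A\gets$ TopUp$(r,(\emptyset,\dots,\emptyset))$\;
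  Order the unused agents first, followed by the used agents from last used to first used\;
  Add $o_{r+1},\dots,o_m$ to $\A$ by round-robin in this order\;
}{
  $r\gets\max\{j:\lambda_j\ge\tau\}$\;
  $\A\gets$ TopUp$(r,\text{Blocks}(r))$\;
}
\Return $\A$\;
\end{algorithm}

\medskip
The proof of Theorem \ref{thm:price} uses two lemmas. The first gives the lower bound, and the second tells us when TopUp lifts every group to a target.

\begin{lemma}\label{lem:example}
For every profile and every $c\ge1$, the price of EF$c$ is at least $\rho$, even if all agents value all items at $1$.
\end{lemma}

\begin{proof}
Take $k-1$ items of allocator value $nT$ and $T$ items of allocator value $1$. Giving the latter to a smallest group and one of the former to each other group shows that $\CGMMS\ge T/w$. In an EF$c$ allocation, bundle sizes differ by at most $c$, so no bundle has more than $(T+k-1)/n+c$ items. Some group holds only items of allocator value $1$. Thus $\OPT_c\le(T+k-1)/n+c$, and the claim follows as $T\to\infty$.
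\end{proof}

\begin{lemma}\label{lem:topup}
Let $\tau>0$, $1\le r\le n$, and $r\le s\le m$. Suppose that $\A$ assigns exactly the items $o_{r+1},\dots,o_s$, and that
\[
\tau-u_r\le u(A_i)\le\tau\ \text{ for every agent } i,
\qquad
\sum_{j=k}^s u_j\ge n\tau.
\]
Then every group has average at least $\tau$ after TopUp$(r,\A)$.
\end{lemma}

\begin{proof}
Suppose group $p$ ends with an average below $\tau$. A used agent holds allocator value at least $(\tau-u_r)+u_r=\tau$, so $G_p$ still has an unused agent at the end. It was therefore eligible in every step. Consequently, every selected group had an average below $\tau$ at the moment of its selection.

From each group $q\ne p$ that was ever selected, delete the last item it took. Its total is now below $\tau w_q$. A group $q$ that was never selected has total at most $\tau w_q$ by assumption, and group $p$ has total below $\tau w_p$. So the remaining items are worth less than $n\tau$ to the allocator. But at most $k-1$ of the items $o_1,\dots,o_s$ were deleted, so the remaining ones are worth at least $\sum_{j=k}^s u_j\ge n\tau$. This is a contradiction.
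\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price}]
The lower bound is Lemma \ref{lem:example}, and every step of the algorithm takes polynomial time. By \eqref{eq:share}, it remains to show that the output is EF$c$ and has value at least $\tau$. If $\lambda_n\ge\tau$, the output is EF1 and \eqref{eq:blocks} gives the bound. Assume from now on that $\lambda_n<\tau$, so that $\tau>0$.

\emph{The case $c=1$.} Since $u_n\le\lambda_n<\tau$, we have $r<n$. By \eqref{eq:lambda},
\[
\sum_{j>r}u_j=\sum_{r<j<n}u_j+\sum_{j\ge n}u_j\le n\tau+n\lambda_n<2n\tau.
\]
As $\sum_{j\ge k}u_j=3n\tau$, it follows that $r\ge k$ and $\sum_{j=k}^r u_j>n\tau$. Also $u_r\ge\tau$. Lemma \ref{lem:topup}, with $s=r$ and empty bundles, shows that all averages reach $\tau$. The round-robin phase does not decrease them.

For EF1 we use the order-reversal argument of \citet[Lemma 4]{wang}. Let agent $i$ precede agent $j$ in the round-robin order. Agent $i$ does not envy the round-robin items of $j$, and $j$ holds at most one other item. So $i$ satisfies EF1 towards $j$. Conversely, $j$ does not envy the round-robin items of $i$ once the first of them is removed. If $i$ also took an item in TopUp, then $j$ took one earlier, and $j$ weakly prefers her own. So $j$ satisfies EF1 towards $i$.

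\emph{The case $c=2$.} Since $\lambda_k\ge\tau>\lambda_n$, we have $k\le r<n$, and $\lambda_r>0$ gives $r\le m$. By \eqref{eq:blocks}, each bundle of Blocks$(r)$ satisfies
\[
\tau-u_r\le\lambda_r-u_r=\lambda_{r+n}\le u(A_i)\le\lambda_{r+1}<\tau.
\]
Lemma \ref{lem:topup} with $s=m$ shows that all averages reach $\tau$. The output adds at most one item to each bundle of an EF1 allocation, so it is EF2.
\end{proof}

The factor $3$ disappears on the identical and ordered classes of \citet{wang}. An instance is \emph{ordered} if one ranking of the items is weakly consistent with $u$ and with every $v_i$.

\begin{corollary}\label{cor:classes}
Every CGEQ1 allocation has value at least $\CGMMS/\rho$. For every profile, the price of EF1 is exactly $\rho$ on instances with identical agents and on ordered instances.
\end{corollary}

\begin{proof}
Fix a group of smallest average in a CGEQ1 allocation $\A$. We can delete at most one item from each other group so that all averages are at most $\val(\A)$. The remaining items are worth at least $n\sigma$, so $\val(\A)\ge\sigma\ge\CGMMS/\rho$. In both classes, an allocation that is EF1 and CGEQ1 always exists \citep[Theorems 1 and 2]{wang}. The instances of Lemma \ref{lem:example} belong to both classes.
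\end{proof}

\section{Hardness for Scalable Group Sizes}\label{sec:scalable}

We now compare an algorithm with $\OPT_1$. Lemma \ref{lem:example} says nothing about this comparison, because it limits all EF1 allocations alike. We show that the guarantee of Theorem \ref{thm:price} is nevertheless almost the best possible whenever $\rho$ can be made polynomially large.

\begin{definition}[Scalable Family]\label{def:scalable}
A family of profiles is scalable if some polynomial-time algorithm, given an integer $R$ in unary, outputs in unary a profile from the family with $\rho\ge R$.
\end{definition}

Examples are $n$ singleton groups, $k$ groups of any fixed size, $k$ groups of size $k$, and two groups of sizes $1$ and $n-1$.

\begin{theorem}\label{thm:scalable}
Fix a scalable family of profiles, an integer $c\ge1$, and $\varepsilon\in(0,1)$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm returns an EF$c$ allocation of value at least $\OPT_1/\rho^{1-\varepsilon}$ on every additive instance whose profile lies in the family.
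\end{theorem}

We use the following result of \citet{zuckerman}, which derandomizes that of \citet{hastad}. For every $\eta\in(0,1/2)$, it is NP-hard to distinguish $N$-vertex graphs with independence number at least $N^{1-\eta}$ from those with independence number at most $N^{\eta}$.

Taking a power of a graph is a standard way to amplify this gap. However, if each edge of the power needed its own agent, the number of agents could be quadratic in the number of tuples. We avoid this by making agents compete for tokens on the edges of the original graph. The agents left without tokens determine a vertex cover, and their envy limits the use of every tuple that meets the cover.

\medskip
\noindent\textbf{The Construction.}
Let $\Gamma=(W,F)$ be a graph with $N$ vertices, at least one edge, and independence number $\alpha$. Take an integer $t\ge1$ and any profile with $\rho\ge N^{t+2}$. Let $G_1$ be a smallest group and put $L=wN^t$. There are three kinds of items:
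\begin{itemize}
\item $k-1$ \emph{premium items}, each of allocator value $nN^t$;
\item $L$ \emph{tuple items}, namely $w$ copies of each tuple in $W^t$, each of allocator value $1$;
\item for each edge $e$, a set of $L$ \emph{$e$-tokens}, each of allocator value $0$.
\end{itemize}
For a vertex $a$, let $S_a$ be the set of tuple items in which $a$ occurs. A tuple contains at most $t$ vertices, so
\begin{equation}\label{eq:incidence}
\sum_{a\in W}|S_a|\le tL.
\end{equation}

For each edge $e$ and each endpoint $a$ of $e$, designate $L$ agents as \emph{$(e,a)$-guards}. Such an agent values each item of $S_a$ at $1$, each $e$-token at $N^t$, and all other items at $0$. The guards are distinct agents, chosen arbitrarily outside $G_1$. There is room for them because
\[
2L|F|\le wN^{t+1}(N-1)\le wN^{t+2}-w\le n-w.
\]
Every other agent values premium items at $1$ and all other items at $0$. The instance has at most $2n$ items.

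\begin{lemma}\label{lem:graph-yes}
$\OPT_1\ge\alpha^t$.
\end{lemma}

\begin{proof}
Let $I$ be a maximum independent set. Give each agent of $G_1$ one copy of every tuple in $I^t$. Write each edge as $e=\{a,b\}$ with $a\notin I$, and give one $e$-token to each $(e,b)$-guard. At most $L$ tuple items remain. Give them to distinct agents among the $L$ tokenless guards of one fixed edge. Finally, give one premium item to each group other than $G_1$. Group $G_1$ has average $\alpha^t$, and every other group has average at least $N^t\ge\alpha^t$.

No bundle contains two premium items, so the agents who are not guards satisfy EF1. A bundle outside $G_1$ contains at most one item that is not premium, so every guard satisfies EF1 towards it. Consider a bundle in $G_1$. A tokenless guard is an $(e,a)$-guard with $a\notin I$, and she values this bundle at $0$. A guard with a token values it at no more than $N^t$, the value of her token. Hence the allocation is EF1.
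\end{proof}

\begin{lemma}\label{lem:graph-no}
$\OPT_c\le\alpha^t+2t+cN$.
\end{lemma}

\begin{proof}
Fix an EF$c$ allocation. Call a vertex $a$ \emph{watched} if, for some edge $e\ni a$, at least $L/2$ of the $(e,a)$-guards hold no $e$-token. An edge has $2L$ guards and only $L$ tokens, so at least one of its endpoints is watched. The set $J$ of unwatched vertices is therefore independent.

Let $a$ be watched, with witnessing edge $e$. Among the $(e,a)$-guards without an $e$-token, one holds at most $2|S_a|/L$ items of $S_a$. She values her own bundle at no more than $2|S_a|/L$. Since she satisfies EF$c$, every bundle contains at most $2|S_a|/L+c$ items of $S_a$. Summing over the watched vertices and using \eqref{eq:incidence}, we find that every bundle contains at most $2t+cN$ tuple items whose tuple lies outside $J^t$.

There are at most $w\alpha^t$ tuple items whose tuple lies in $J^t$. Some group $p$ holds no premium item, and for this group
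\[
\frac{U_p}{w_p}\le\frac{w\alpha^t+w_p(2t+cN)}{w_p}\le\alpha^t+2t+cN.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scalable}]
By decreasing $\varepsilon$, we may assume that it is rational. Put $\eta=\varepsilon/4$. Edgeless graphs and graphs of bounded size are easy, so consider a graph with an edge and with $N\ge\max\{3,c,2^{1/\eta}\}$ vertices. Compute a profile from the family with $\rho\ge N^{\lceil8/\varepsilon\rceil+2}$, and set $t=\lfloor\log_N\rho\rfloor-2$. Then
\[
t\ge8/\varepsilon\qquad\text{and}\qquad N^{t+2}\le\rho<N^{t+3}.
\]
By scalability, $n$ is polynomial in $N$, so the construction takes polynomial time.

Suppose $\alpha\le N^\eta$. We have $2t\le2^t\le N^{\eta t}$ and $cN\le N^2\le N^{\eta t}$. Lemma \ref{lem:graph-no} gives
\[
\OPT_c\le3N^{\eta t}\le N^{\eta t+1}.
\]
Suppose instead that $\alpha\ge N^{1-\eta}$. Since $\rho^{1-\varepsilon}<N^{(1-\varepsilon)t+3}$ and $\eta t\ge2$, Lemma \ref{lem:graph-yes} gives
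\[
\frac{\OPT_1}{\rho^{1-\varepsilon}}>N^{(1-\eta)t-(1-\varepsilon)t-3}=N^{3\eta t-3}\ge N^{\eta t+1}.
\]
An algorithm with the stated guarantee would therefore return a value above $N^{\eta t+1}$ in the second case and not in the first. This distinguishes the two cases.
\end{proof}

\section{Hardness for Groups of Fixed Size}\label{sec:fixed}

When all groups have a fixed size $w\ge2$, we can remove the $\varepsilon$ from the exponent. The hardness then persists on instances where the agents and the allocator can all be satisfied exactly.

\begin{theorem}\label{thm:fixed}
There is an absolute constant $C$ such that the following holds for all fixed integers $w\ge2$ and $c\ge1$. For additive instances with $k$ groups of size $w$, in which every value $u(o)$ and $v_i(o)$ lies in $\{1,cn\}$, it is NP-hard to distinguish between these two cases:
\begin{enumerate}
\item some allocation is EF and CGEQ, and has value $\CGMMS$;
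\item every EF$c$ allocation has value at most $\dfrac{Cw}{k}\cdot\CGMMS$.
\end{enumerate}
\end{theorem}

Here $\rho=k$. Together with Theorem \ref{thm:price}, this shows that for every fixed $w\ge2$ the best polynomial-time approximation ratio for $\OPT_1$ is $\Theta(k)$, unless $\mathrm{P}=\mathrm{NP}$.

We reduce from three-dimensional matching. An instance consists of disjoint sets $X,Y,Z$ of size $\nu$ and a set of triples $E\subseteq X\times Y\times Z$. A matching is a set of pairwise disjoint triples. By \citet{petrank}, there are constants $\Delta\ge1$ and $\gamma\in(0,1)$ for which it is NP-hard to distinguish instances with a matching of size $\nu$ from instances with no matching larger than $(1-\gamma)\nu$, even when each element lies in at most $\Delta$ triples. We may assume that each element lies in some triple, so $\nu\le|E|\le\Delta\nu$.

The reduction again has one premium item fewer than it has groups. If some groups take several premium items, then many groups have none, and these must share the ordinary items. If the premium items are spread out, then giving nearly every agent an item she likes requires a nearly perfect matching. Each agent who misses out must be compensated with ordinary items. So without a large matching, the ordinary items are spread thinly in either case.

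\medskip
\noindent\textbf{The Construction.}
Put $k=|E|+1$, $n=wk$, and $T=cn$. For each $e\in E$, the group $G_e$ consists of two \emph{main} agents $a_e,b_e$ and $w-2$ \emph{extra} agents. The last group $G_0$ consists of an agent $a_0$ and $w-1$ extra agents.

The \emph{premium items} have allocator value $T$. They are one item $h_x$ for each $x\in X$, and $\deg(z)-1$ copies of an item $h_z$ for each $z\in Z$, where $\deg(z)$ counts the triples containing $z$. The use of $\deg(z)-1$ copies follows the scheduling reduction of \citet{lenstra}. In total there are $|E|=k-1$ premium items.

The \emph{ordinary items} have allocator value $1$. They are one item $g_y$ for each $y\in Y$, a set of $|E|-\nu$ \emph{spare} items, one \emph{private} item for each extra agent, and $T$ \emph{filler} items. Apart from the fillers there are $k(w-1)$ ordinary items. Hence $m=T+n-1\le2T$.

Each agent values her \emph{favorites} at $T$ and all other items at $1$. For $e=(x,y,z)$, the favorites are as follows.
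\begin{center}
\begin{tabular}{lll}
\toprule
Agent & Premium favorites & Ordinary favorites\\
\midrule
$a_e$ & $h_x$ & all spare items\\
$b_e$ & all copies of $h_z$ & $g_y$\\
an extra agent & none & her private item\\
$a_0$ & none & none\\
\bottomrule
\end{tabular}
\end{center}

The allocator's total value is $k(T+w-1)$. She can split it equally by giving each $G_e$ one premium item and $w-1$ ordinary items, and giving the rest to $G_0$. Therefore
\begin{equation}\label{eq:mms}
\CGMMS=\frac{T+w-1}{w}.
\end{equation}

\begin{lemma}\label{lem:match-yes}
If there is a matching of size $\nu$, then some allocation is EF and CGEQ, and has value $\CGMMS$.
\end{lemma}

\begin{proof}
For a triple $e=(x,y,z)$ in the matching, give $h_x$ to $a_e$ and $g_y$ to $b_e$. For any other triple $e=(x,y,z)$, give a spare item to $a_e$ and a copy of $h_z$ to $b_e$. This uses exactly the available items of these kinds. Give each extra agent her private item, and give all fillers to $a_0$.

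Every agent values her own bundle at $T$. Every bundle is either a single item or the set of fillers, so no agent values any bundle above $T$. Each group has total $T+w-1$, and \eqref{eq:mms} completes the proof.
\end{proof}

Given an allocation, call a main agent \emph{deprived} if she holds none of her favorites. Let $f$ be the number of deprived agents, and let $d$ be the number of groups without a premium item. Note that $d\ge1$.

\begin{lemma}\label{lem:decode}
For every allocation, $E$ contains a matching of size at least $\nu-2f-d+1$.
\end{lemma}

\begin{proof}
Exactly $k-d$ groups hold a premium item, and there are $k-1$ such items. So at most $d-1$ groups hold two or more.

Let $K$ consist of the items $g_y$ and the spare items, so that $|K|=|E|$. Let $\kappa_e$ be the number of items of $K$ held by $a_e$ and $b_e$ together. If $\kappa_e=0$, then either one of these agents is deprived or both hold premium items. Since $\sum_e\kappa_e\le|E|$, we obtain
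\begin{equation}\label{eq:kappa}
|\{e:\kappa_e\ge2\}|\le|\{e:\kappa_e=0\}|\le f+d-1.
\end{equation}

For each $z\in Z$, select one triple $e\ni z$ such that $b_e$ holds no copy of $h_z$. This is possible because there are only $\deg(z)-1$ copies. Discard the selected triples that have a deprived agent or have $\kappa_e\ge2$. By \eqref{eq:kappa}, at least $\nu-2f-d+1$ triples remain.

Let $e=(x,y,z)$ be one of them. Agent $b_e$ holds a favorite but no copy of $h_z$, so she holds $g_y$. Since $\kappa_e\le1$, agent $a_e$ holds no spare item, so she holds $h_x$. Each of $h_x$ and $g_y$ is a single item, and only one triple was selected for each $z$. The remaining triples are thus pairwise disjoint.
\end{proof}

\begin{lemma}\label{lem:dilute}
Every EF$c$ allocation satisfies $\val(\A)\le\dfrac{3m}{2f+d}+c$.
\end{lemma}

\begin{proof}
Write $\mu=\val(\A)$. A group without a premium item holds at least $w\mu$ items. It follows that $d\mu\le m$ and that some agent holds at least $\mu$ items. After any $c$ items are removed, her bundle is still worth at least $\mu-c$ to every agent. A deprived agent values each of her own items at $1$, so by EF$c$ she holds at least $\mu-c$ items. Thus $f(\mu-c)\le m$. Combining the two inequalities gives $(2f+d)(\mu-c)\le3m$.
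\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Set $C=7\Delta/\gamma$. Matching instances of bounded size can be solved directly, so we may assume $k>Cw$, which makes the two cases disjoint. The construction takes polynomial time. If there is a matching of size $\nu$, then Lemma \ref{lem:match-yes} gives the first case.

Suppose no matching is larger than $(1-\gamma)\nu$, and let $\A$ be an EF$c$ allocation. Lemma \ref{lem:decode} and the bound $k\le\Delta\nu+1$ give
\[
2f+d\ge\gamma\nu+1\ge\gamma k/\Delta.
\]
Now apply Lemma \ref{lem:dilute} with $m\le2T$ and $c=T/n\le T/k$, and then use \eqref{eq:mms}:
\[
\val(\A)\le\frac{6\Delta T}{\gamma k}+\frac{T}{k}\le\frac{CT}{k}\le\frac{Cw}{k}\cdot\CGMMS.
\]
This is the second case.
\end{proof}

\begin{remark}
The bounds on arbitrary allocations in Lemmas \ref{lem:example}, \ref{lem:graph-no}, \ref{lem:decode}, and \ref{lem:dilute} never use the fact that all items are assigned. All three lower bounds therefore remain valid if the allocator may discard items.
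\end{remark}

\section{Conclusion}\label{sec:conclusion}

For additive valuations, the ratio $\rho$ determines the price of EF1 for the centralized group maximin share within a factor of $3$, and it equals the price of EF$c$ for every $c\ge2$. Unless $\mathrm{P}=\mathrm{NP}$, it also determines the approximability of the best EF1 value. It does so up to a factor of $O(\rho^{\varepsilon})$ on scalable families of profiles, and up to a constant for groups of fixed size at least two. Substantially better guarantees on these profiles must come from restrictions on the valuations, and allowing only two item values is not enough.

Two gaps remain. First, we do not know whether the price of EF1 is exactly $\rho$ in general. By Corollary \ref{cor:classes}, this would follow if EF1 and CGEQ1 were always compatible, a question of \citet{wang} that we do not settle. Second, Theorem \ref{thm:fixed} needs two agents per group, and its bound weakens as $w$ grows. Whether the $\varepsilon$ in Theorem \ref{thm:scalable} can be removed for singleton groups or for large groups is open.

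\end{document}
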